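\documentclass[reqno,11pt]{amsart}
\usepackage[top=3cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title[A sharp noise threshold for anisotropic CBO]
{Moving Hyperplanes and a Sharp Noise Threshold in Mean-field
Anisotropic Consensus-based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
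We ask whether the mean-field equation of anisotropic consensus-based
optimization can locate a global minimizer outside the initial support.
We let the inverse temperature $\beta$ tend to infinity at fixed
positive times, allow a regularizing noise of amplitude
$\eps_\beta\in[0,1]$, and consider locally Lipschitz objectives with
two-sided polynomial growth and a unique global minimizer. The consensus
point converges to the minimizer if the latter lies in the orthant hull
of the initial law, and for every initial law with finite fourth moment
if $\beta\eps_\beta\to\infty$. This threshold is sharp. In dimension
$d\ge2$, for independent initial coordinates with a common compactly
supported non-Dirac law, convergence holds for all such objectives if
and only if $\beta\eps_\beta\to\infty$. For the unregularized equation
started from the uniform law on a cube, $d\ge2$, we construct one
Lipschitz objective, symmetric in two coordinates, whose minimizer is
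missed on every fixed time horizon, although the solution has full
support at all positive times. The obstruction comes from the coordinate
hyperplanes on which the diffusion vanishes, which become one-way
barriers when they move.
\end{abstract}

\maketitle

\noindent{\small\textbf{MSC (2020):} 35Q84, 35K65, 60H10, 90C26}

\noindent{\small\textbf{Keywords:} Consensus-based optimization,
Component-wise diffusion, Global convergence, Barrier estimates}

\section{Introduction}

Consensus-based optimization (CBO), proposed in \cite{PTTM} and analyzed
in \cite{CCTT,FKR}, searches for a global minimizer of $L:\R^d\to\R$
using function values only. A population of particles is attracted to
its weighted mean and explores with a noise proportional to the distance
from that mean. In the anisotropic version \cite{CJLZ}, this distance is
measured separately in each coordinate. The resulting contraction rate
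does not depend on $d$ \cite{CJLZ,FKR2}, which has made this version the
usual choice in high dimension; see also \cite{BRV}.

Let $\lambda,\sigma>0$, $\beta\ge2$ and $\eps\in[0,1]$. We study the
mean-field dynamics
\begin{equation}\label{SDE}
dX_i=-\lambda(X_i-m_i(t))\,dt
+\sigma\sqrt{(X_i-m_i(t))^2+\eps^2}\;dB_i,\qquad i=1,\dots,d,
\end{equation}
where $B$ is a standard Brownian motion and, with
$\rho_t=\operatorname{Law}(X_t)$,
\[
m(t)=\int_{\R^d}x\,d\pi_t(x),\qquad
\pi_t=\frac{e^{-\beta L}\rho_t}{\int e^{-\beta L}\,d\rho_t}.
\]
The corresponding Fokker--Planck equation is
\begin{equation}\label{PDE}
\partial_t\rho=\lambda\nabla\cdot\bigl((x-m)\rho\bigr)
+\frac{\sigma^2}{2}\sum_{i=1}^d
\partial_{ii}\Bigl(\bigl((x_i-m_i)^2+\eps^2\bigr)\rho\Bigr).
\end{equation}
For $\eps=0$ this is the anisotropic CBO equation. Li and Huang
\cite{LH} constructed its density-valued weak solutions by letting
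$\eps\to0$ in a truncated form of \eqref{PDE}. They identified the main
analytical obstacle: the diffusion degenerates on the moving hyperplanes
$\{x_i=m_i(t)\}$, whereas isotropic diffusion degenerates at one point.
We show that the same hyperplanes can prevent optimization, and we
determine how much regularization is needed to rule this out.

The global convergence theorems of Fornasier, Klock and Riedl, both
isotropic \cite{FKR} and anisotropic \cite{FKR2}, assume that the
minimizer belongs to $\operatorname{supp}\rho_0$. Any prescribed
accuracy is then reached within a time independent of $\beta$, once
$\beta$ is large. For isotropic noise in dimension $d\ge2$, Fornasier
and Sun \cite{FS} proved that smooth initial densities acquire full
support instantly, and concluded that the support assumption can be
dropped. Sun \cite{Sun} extended the full-support property to non-Dirac
measures in every dimension. Another approach is to keep the noise from
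vanishing. Convergence results, including results as $t\to\infty$, are
known for modified models with a fixed noise level \cite{HKS,FHKM} or
with a noise of order $\beta^{-1/2}$ \cite{BDP}. To our knowledge it has
remained open whether the anisotropic equation converges without a
support assumption, and how small an added noise may be.

The following heuristic explains the answer. For $\eps=0$, a particle
cannot overtake a hyperplane that moves away from it. If the hyperplane
has speed $v$ and $\eps>0$, overtaking has probability about
$e^{-cv/\eps}$. On the other hand, the weight rewards a gain $\Delta$ in
the objective by the factor $e^{\beta\Delta}$. These effects balance
when $\eps$ is of order $1/\beta$.

The difficulty is to produce such a barrier in the nonlinear equation.
Since $m$ is a weighted mean, some of the mass that determines it must
lie ahead of each hyperplane, and this mass can move on freely. We
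therefore use two hyperplanes and two wells, each well lying ahead of
one hyperplane and behind the other. If an exponentially small mass $p$
lies ahead of each hyperplane, the wells receive mass of order $p$. A
minimizer lying ahead of both receives only $p^2$. The main task is to
prove that the hyperplanes keep advancing, up to errors so small that
even exponentially rare crossings remain negligible.

We work under the hypotheses of \cite{LH}, together with uniqueness of
the minimizer.

\begin{assump}\label{ass}
The function $L$ has a unique global minimizer $x_*$, with value $L_m$.
There are $C_L,c_\ell,c_u,c_0,\ell>0$ and $s\ge0$ such that, for all
$x,y\in\R^d$,
\begin{enumerate}
\item $|L(x)-L(y)|\le C_L(1+|x|+|y|)^s|x-y|$;
\item $c_\ell(|x|^\ell-c_0)\le L(x)-L_m\le c_u(|x|^\ell+1)$.
\end{enumerate}
\end{assump}

The diffusion matrix in \eqref{SDE} is a globally Lipschitz function of
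$X-m$. Hence, for $\rho_0\in\mathcal P_4(\R^d)$, there is a unique strong
solution with continuous $m$, and it has finite fourth moments
\cite[Theorem 2.3]{GHV}. By the solution of \eqref{PDE} we mean its law.
For $\eps=0$ and bounded initial densities this is the weak solution of
\cite{LH}. From now on $\eps=\eps_\beta$ may depend on $\beta$.

\begin{definition}[Global convergence]\label{def:conv}
The dynamics \emph{converges globally} if $m(t)\to x_*$ as
$\beta\to\infty$ for every $t>0$.
\end{definition}

When $\eps_\beta\to0$, this gives the decay rate $2\lambda-\sigma^2$ of
\cite{FKR2}; see Remark~\ref{rem:W2}.

\begin{definition}[Orthant hull]
The set $\mathcal H(\rho_0)$ consists of all $z\in\R^d$ such that
\[
\rho_0\bigl(\{x: e_i(x_i-z_i)\ge-r\text{ for all }i\}\bigr)>0
\qquad\text{for all }e\in\{-1,1\}^d\text{ and }r>0.
\]
\end{definition}

This is a version of the rectilinear convex hull from computational
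geometry. It contains $\operatorname{supp}\rho_0$. For a product measure
it is the product of the closed convex hulls of the marginal supports.

Our first result gives two sufficient conditions.

\begin{theorem}[Convergence]\label{thm:conv}
Let $d\ge1$, let $L$ satisfy Assumption~\ref{ass}, and let
$\rho_0\in\mathcal P_4(\R^d)$. If $x_*\in\mathcal H(\rho_0)$, or if
$\beta\eps_\beta\to\infty$, then the dynamics converges globally.
Moreover, for $0<t\le T$ and $\eps>0$,
\begin{equation}\label{rate1}
\int(L-L_m)\,d\pi_t\le\frac{C}{\beta}\Bigl(\log\beta+\frac1{\eps t}\Bigr).
\end{equation}
If every closed orthant with vertex $x_*$ has positive initial mass,
then also, for $\eps\ge0$,
\begin{equation}\label{rate2}
\int(L-L_m)\,d\pi_t\le\frac{C\log^2\beta}{\beta t}.
\end{equation}
Here $C$ is independent of $\beta$, $\eps$ and $t\in(0,T]$.
\end{theorem}

The second result shows that unconditional convergence is false for the
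anisotropic equation, already for the most common initialization.

\begin{theorem}[Trapping]\label{thm:trap}
Let $d\ge2$, $\lambda,\sigma,\alpha>0$, and let $\rho_0$ be the uniform
law on $I^d$, where $I$ is a nondegenerate compact interval. Let
$z\in\R^d$ satisfy $z_1=z_2\notin I$. There are a globally Lipschitz $L$
satisfying Assumption~\ref{ass} with $x_*=z$, a number $\zeta\ne z_1$,
and $r,\Delta>0$ with the following property. If
$0\le\eps_\beta\le\beta^{-1-\alpha}$, then
\[
\lim_{\beta\to\infty}m_1(t)=\lim_{\beta\to\infty}m_2(t)=\zeta
\qquad\text{for every }t>0,
\]
and, for every $T>0$ and all sufficiently large $\beta$,
$\sup_{t\le T}\rho_t(B_r(x_*))\le e^{-\Delta\beta}$.
\end{theorem}

In this example $\rho_t$ has full support for every $t>0$ and every
$\beta$ (Remark~\ref{rem:support}). Thus full support does not imply
global convergence. Our last result gives the exact threshold.

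\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $d\ge2$, $\lambda,\sigma>0$ and $\rho_0=\mu_0^{\otimes d}$, where
$\mu_0$ is a compactly supported probability measure on $\R$ that is not
a Dirac mass. The dynamics converges globally for every $L$ satisfying
Assumption~\ref{ass} if and only if $\beta\eps_\beta\to\infty$.
\end{theorem}

All three theorems concern the mean-field model, with the time horizon
fixed before $\beta\to\infty$. The objectives in the negative results
are nonsmooth and invariant under the exchange of $x_1$ and $x_2$, and
the proofs use both properties. We do not decide whether trapping occurs
for generic objectives or in dimension one.

Section~\ref{sec:apriori} gives lower bounds on transition probabilities
that are uniform in the consensus path. Section~\ref{sec:barrier}
estimates the probability of crossing a moving hyperplane and the speed
of the weighted means that will drive it. The three theorems are proved
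in Section~\ref{sec:main}.

\section{A Priori Estimates for a Prescribed Consensus Path}
\label{sec:apriori}

We first bound the consensus point uniformly in the parameters.

\begin{lemma}[Moment estimate]\label{lem:moment}
Let $L$ satisfy Assumption~\ref{ass} and $\rho_0\in\mathcal P_4(\R^d)$.
On $[0,T]$, the second moments of $\rho_t$ and $\pi_t$, and hence
$|m(t)|$, are bounded independently of $\beta$ and $\eps$.
\end{lemma}

\begin{proof}
The function $G=(L-L_m)^{2/\ell}$ increases with $L$, while
$e^{-\beta L}$ decreases. Chebyshev's association inequality gives
$\int G\,d\pi_t\le\int G\,d\rho_t$. By Assumption~\ref{ass},
\[
|m(t)|^2\le\int|x|^2\,d\pi_t\le C\Bigl(1+\int|x|^2\,d\rho_t\Bigr).
\]
The claim follows from It\^o's formula and Gr\"onwall's inequality.
\end{proof}

Given the initial position, the coordinates in \eqref{SDE} are
independent, because $m$ is deterministic. In the rest of this section
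and in Section~\ref{sec:barrier} we therefore prescribe a continuous
path $m:[0,T]\to[-R,R]$ and consider the scalar equation
\begin{equation}\label{scalar}
dX=-\lambda(X-m)\,dt+\sqrt{2a(t,X)}\,dB,\qquad
a(t,x)=\frac{\sigma^2}{2}\bigl((x-m(t))^2+\eps^2\bigr).
\end{equation}
Its generator is $\G=a\partial_x^2-\lambda(x-m)\partial_x$, and
$\PP_{s,x}$ is its law when started from $x$ at time $s$. Constants
$c,C>0$ may depend on $\lambda,\sigma,R,T$, but not otherwise on $m$,
and not on $\eps$.

The drift is at most $\lambda/\sigma$ times the noise coefficient. If
$\QQ$ is the law of \eqref{scalar} without drift, Girsanov's theorem and
the Cauchy--Schwarz inequality give
\begin{equation}\label{girsanov}
\PP_{s,x}(A)\ge e^{-\lambda^2T/\sigma^2}\,\QQ_{s,x}(A)^2.
\end{equation}
The exponential martingale inequality gives, for $|x|\le R$, $r\in(0,1]$
and some $c=c(\lambda,\sigma,R,r)$,
\begin{equation}\label{gauss}
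\PP_{s,x}\Bigl(\sup_{s\le u\le s+\tau}|X_u-x|\ge r\Bigr)\le e^{-c/\tau}
\qquad\text{for }\tau\le c.
\end{equation}

The next proof modifies the test-function argument of \cite{FKR,FKR2} by
letting the radius shrink at a rate adapted to $m$.

\begin{lemma}[Small balls]\label{lem:ball}
For $|x|\le R$, $0<r\le\frac12$ and $s\le t\le T$, we have
$\PP_{s,x}(|X_t-x|\le r)\ge r^C$.
\end{lemma}

\begin{proof}
Put $q(u)=(m(u)-x)^2+\eps^2$ and solve $-v'=(q-4v)_+$ backward from
$v(t)=r^2$. Then $r^2\le v\le C$. Let $U=(y-x)^2/v(u)$. Where $U<1$,
\[
\tfrac12q-v\le(y-m)^2+\eps^2\le2v+2q,
\qquad\text{so}\qquad
-\tfrac{\sigma^2}{4}v'\le a(u,y)\le\sigma^2(5v-v').
\]
Set $\varphi(u,y)=\psi(U)$ with $\psi(U)=(1-U)_+^3$. Since $\psi'\le0$,
\[
(\partial_u+a\partial_y^2)\varphi
=-\frac{v'}{v}U\psi'+\frac{2a}{v}(\psi'+2U\psi'')
\ge\frac av\Bigl[\Bigl(2+\frac4{\sigma^2}\Bigr)\psi'+4U\psi''\Bigr].
\]
The bracket is nonnegative near $U=1$, hence at least $-C\psi$ on
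$[0,1]$. Thus the left side is at least $-C(1-v'/v)\varphi$, and
\[
\QQ_{s,x}(|X_t-x|\le r)\ge\E_{\QQ}\,\varphi(t,X_t)
\ge e^{-CT}\bigl(v(t)/v(s)\bigr)^C.
\]
Apply \eqref{girsanov} and use $r\le\frac12$ to absorb the constants.
\end{proof}

A particle moves easily within a half-line that $m$ avoids for part of
the time.

\begin{lemma}[Motion on one side]\label{lem:side}
Let $x,z$ belong to an open half-line $J$ with endpoint $y$. Suppose
that $\{u\in[s,t]:m(u)\notin J\}$ has measure at least $\tau>0$. Then
\[
\PP_{s,x}(X\text{ hits }z\text{ by time }t)
\ge\exp\Bigl(-\frac{C(1+h^2)}{\tau}\Bigr),\qquad
h=\log\frac{|z-y|}{|x-y|}.
\]
\end{lemma}

\begin{proof}
Under $\QQ$, until $X$ hits $y$,
\[
\log\frac{|X-y|}{|x-y|}=N-\tfrac12\langle N\rangle,\qquad
N=\int\frac{dX}{X-y}.
\]
Whenever $m(u)\notin J$, we have $d\langle N\rangle\ge\sigma^2du$. If
$X$ hits $y$, then $\langle N\rangle$ tends to infinity at that time. In
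either case $\langle N\rangle$ reaches $\theta=\sigma^2\tau$ by time
$t$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY},
$N=\widetilde B_{\langle N\rangle}$ for a Brownian motion
$\widetilde B$. Hence $X$ hits $z$ whenever $h$ lies between $0$ and
$\widetilde B_\theta-\theta/2$. This has probability at least
$c\exp(-(|h|+\theta/2)^2/\theta)$. Now use \eqref{girsanov}.
\end{proof}

If $\eps>0$, the particle can also cross $m$. Uniform ellipticity alone
gives a cost of order $\eps^{-2}$. Averaging over a family of controls
reduces it to $\eps^{-1}$.

\begin{lemma}[Crossing an arbitrary path]\label{lem:cross}
For $0<\eps\le1$, $|x|,|z|\le R$ and $0<t\le T$,
\[
\PP_{0,x}(X\text{ hits }z\text{ by time }t)\ge e^{-C/(\eps t)}.
\]
\end{lemma}

\begin{proof}
We may assume $z>x$. Realize \eqref{scalar} with two independent
Brownian motions:
\[
dX^0=-\lambda(X^0-m)\,du+\sigma(X^0-m)\,dB+\sigma\eps\,dB'.
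\]
For $V>0$ set
\[
X^V_u=X^0_u+V\theta(u)E_u,\qquad \theta(u)=(u/t)^2,\qquad
E_u=e^{\sigma B_u-(\lambda+\sigma^2/2)u}.
\]
Then $X^V$ solves the same equation with the extra drift $V\theta'E$.
Since $\E|X_t^0|$ and $\E E_t^{-1}$ are bounded, there is a constant
$V_0$ such that $\PP(X^V_t\ge z)\ge\frac12$ for all $V\ge V_0$.

An adapted drift $k$ added to a Brownian motion produces relative
entropy at most $\frac12\E\int|k|^2$ (F\"ollmer's bound; see
\cite{Lehec}). Absorbing the extra drift into $(B,B')$, we see that the
entropy of the path law of $X^V$ relative to that of $X^0$ is at most
\[
H(V)=\frac1{2\sigma^2}\,\E\int_0^t
\frac{V^2\theta'^2E^2}{(X^0-m+V\theta E)^2+\eps^2}\,du.
\]
Integrate in $V$ first. Since $\int_\R(y^2+\eps^2)^{-1}dy=\pi/\eps$ and
$\theta'^2/\theta=4/t^2$,
\[
\int_{V_0}^{2V_0}H(V)\,dV
\le\frac{2\pi V_0^2}{\sigma^2\eps}\int_0^t\frac{\theta'^2}{\theta}\,
\E E_u\,du\le\frac{C}{\eps t}.
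\]
Thus $H(V)\le C/(\eps t)$ for some $V\ge V_0$. For the hitting event
$A$, the entropy inequality gives
$\frac12\log(1/\PP_{0,x}(A))\le H(V)+\log2$.
\end{proof}

\section{The barrier estimates}\label{sec:barrier}

We now prepare the negative results. We show that an advancing path is
hard to overtake, and then give conditions under which a weighted mean
advances.

\subsection{Crossing and gradient estimates}

The path $m$ need not be monotone. It suffices that it stay close to an
increasing curve.

\begin{lemma}[One-way barrier]\label{lem:barrier}
Let $J\subset[0,T]$ be a closed interval and $b\in C^1(J)$. Assume that,
on $J$,
\[
b'\ge v,\qquad |m-b|\le\delta,\qquad \eps\le\delta,\qquad
0<4\lambda\delta\le v.
\]
Put $Y=X-b$. For every initial law the following hold.
\begin{enumerate}[(i)]
\item For $y\in\{0,\delta\}$, the probability that $Y_s\le y-\delta$ and
$Y_t\ge y$ for some $s<t$ in $J$ is at most $Ce^{-cv/\delta}$.
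\item If $v|J|\ge8\delta$, then
$\PP(|Y|\le\delta\text{ on }J)\le\exp(-cv^2|J|/\delta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $|Y|\le\delta$, the drift of $Y$ is at most $-v/2$ and
$a\le\frac52\sigma^2\delta^2$. Hence $e^{kY}$, with
$k=v/(5\sigma^2\delta^2)$, has nonpositive drift there. Where
$Y\le-\delta$, its drift is at most
\[
e^{-k|Y|}\bigl(2\lambda k|Y|+\tfrac52\sigma^2k^2Y^2\bigr)
\le Ce^{-k\delta/2}.
\]
Apply optional stopping between the first time at which $Y\le y-\delta$
and the next visit to $y$. The probability $P$ in (i) satisfies
$e^{ky}P\le e^{k(y-\delta)}+Ce^{-k\delta/2}$, which proves (i).

On the event in (ii), the martingale part of $Y$ increases by at least
$v|J|/2-2\delta\ge v|J|/4$, with quadratic variation at most
$5\sigma^2\delta^2|J|$. The exponential martingale inequality applies.
\end{proof}

In the rest of this section, $X_0$ has a law $\mu_0$ whose support has
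convex hull $[-n,0]$, with $n>0$, and
\begin{equation}\label{range}
-n-1\le m\le\tfrac52\quad\text{on }[0,t_*],\qquad t_*\le T.
\end{equation}
We take $R=n+6$ and write
\[
\mu_t=\operatorname{Law}(X_t),\qquad
p(t,y)=\PP\Bigl(\sup_{u\le t}X_u\ge y\Bigr).
\]
We use interior parabolic regularity in the following form. On a
cylinder where $a$ is bounded below, $\mu_t$ has a density $f_t$. On a
smaller cylinder, $f$ and its $x$-derivatives are bounded by a constant
times the largest mass in the original cylinder. This follows from
\cite[Chapter 6]{BKRS} and differentiation in $x$ of
\begin{equation}\label{forward}
\partial_tf=af''+(\lambda+2\sigma^2)(x-m)f'+\lambda'f,
\qquad\lambda':=\lambda+\sigma^2.
\end{equation}
No time regularity of $m$ enters the constants.

The next lemma adapts the Bernstein argument of Souplet and Zhang
\cite{SZ}.

\begin{lemma}[Logarithmic gradient estimate]\label{lem:grad}
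There is $C_0=C_0(\lambda,\sigma,n)$, independent of $T$, such that for
$t\le t_*$, $\Lambda\ge1$ and $|x-4|\le\frac14$,
\[
|f_t'(x)|\le C_0\Lambda\bigl(f_t(x)+Ce^{-\Lambda}p(t,3)\bigr).
\]
\end{lemma}

\begin{proof}
On $(3,5)$ the equation is uniformly parabolic, and the solution extends
by zero to negative times. Thus the maximum $S$ of $f$ on
$D=[0,t]\times[\frac72,\frac92]$ is at most $Cp(t,3)$. We may assume
$S>0$. The function $F(u,x)=e^{-\lambda'u}f_u(x)+Se^{-\Lambda}$ solves
$\partial_uF=aF''+gF'$, where $g=(\lambda+2\sigma^2)(x-m)$. Set
$U=\log(2eS/F)\in[1,\Lambda+2]$ and $r=U'/U$. Direct differentiation
gives
\[
\partial_ur=ar''+\bigl(a'+g+2a(1-U)r\bigr)r'+a'(1-U)r^2+g'r-aUr^3.
\]
Let $\chi=(1-4(x-4)^2)^2$, and suppose that $\chi|r|$ has a positive
maximum on $D$. It is attained at a positive time and at an interior
value of $x$. At that point
\[
r\,\partial_ur\ge0,\qquad \chi r'=-\chi'r,\qquad
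\chi rr''\le(2\chi'^2/\chi-\chi'')r^2\le Cr^2.
\]
Multiplying the equation by $\chi r$ gives
$U\chi r^4\le Cr^2+CU|r|^3$. Hence $\chi|r|\le C$, with a constant that
depends only on $\lambda,\sigma,n$. Finally, $|F'|=U|r|F$.
\end{proof}

\subsection{Speed estimates}

Call $W\in C^\infty(\R)$ a \emph{window} if it is even, nondecreasing on
$[0,\infty)$, zero at $0$, positive for $|x|>\frac14$, and equal to
$|x|$ for $|x|\ge1$. Put
\[
w=e^{-\beta W},\qquad Z(t)=\int w\,d\mu_t,\qquad
M(t)=\frac1{Z(t)}\int xw\,d\mu_t.
\]
By Lemma~\ref{lem:ball}, every neighborhood of $0$ has mass bounded
below. Hence, uniformly for $t\le t_*$ as $\beta\to\infty$,
\begin{equation}\label{laplace}
e^{-o(\beta)}\le Z\le1,\qquad\operatorname{dist}(M,\{W=0\})\to0.
\end{equation}
By It\^o's formula, $M$ is $C^1$ and
\begin{equation}\label{Mprime}
ZM'=\int\G\psi\,d\mu_t,\qquad\psi(x)=(x-M(t))w(x).
\end{equation}
In the next two lemmas, $m$, $\eps$ and $t_*$ depend on $\beta$, and
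$t_1$ is a fixed positive multiple of $1/\beta$.

\begin{lemma}[A flat window]\label{lem:flat}
Let $n=\frac18$ and $\{W=0\}=[-\frac14,\frac14]$. There is $T_0>0$ such
that, for large $\beta$, if $t_*\le T_0$ and $m\ge\frac32$ on
$[t_1,t_*]$, then $M'\ge\lambda$ on $[2t_1,t_*]$.
\end{lemma}

\begin{proof}
The function $\varphi=(x-M)(w-1)$ vanishes on $[-\frac14,\frac14]$, and
\[
ZM'=\lambda(m-\E X_t)+\int\G\varphi\,d\mu_t,\qquad \E X_t\le Ct.
\]
Take a smooth cutoff $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and
supported in $[-\frac34,\frac34]$. Interior regularity at scale
$\sqrt t$ over $[t/2,t]$, together with \eqref{gauss}, bounds
$f_t,f_t',f_t''$ by $Ct^{-3/2}e^{-c/t}$ on $\frac14\le|x|\le\frac34$.
Integration by parts gives the same bound for
$|\int\G(\chi\varphi)\,d\mu_t|$. The first two derivatives of
$(1-\chi)\varphi$ are bounded uniformly in $\beta$, so this part
contributes at most $C\,\E[X_t^2;|X_t|\ge\frac12]$. Both errors tend to
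zero with $t$, uniformly in $\beta$. Thus $ZM'\ge\lambda$ for small
$T_0$, and $Z\le1$.
\end{proof}

To treat all time horizons with one objective, we use a window whose
effective width tends to zero slowly. Its motion can then be computed
from an explicit limit equation.

\begin{lemma}[A shrinking window]\label{lem:clock}
Let $\mu_0$ be uniform on $[-n,0]$. Let $W(x)=x^q$ for $|x|\le\frac12$,
with $q\ge4$ even, and put $\eta=\beta^{-1/q}$. Suppose that $\eps\to0$
and $\sup_{[t_1,t_*]}|m-2|\to0$ as $\beta\to\infty$. Then there are
$c,C>0$ such that, for large $\beta$,
\[
\frac{c\,\eta^2}{(\eta+\sqrt t)^3}\le M'(t)
\le\frac{C\eta^2}{(\eta+\sqrt t)^3},\qquad t_1\le t\le t_*.
\]
\end{lemma}

\begin{proof}
Let $\nu_t^y$ be the law at time $t$ of \eqref{scalar} with $\lambda$
replaced by $\lambda'$, started from $y$. Then
\begin{equation}\label{repr}
nf_t(x)=e^{\lambda't}\bigl[\nu^0_t((x,\infty))-\nu_t^{-n}((x,\infty))\bigr].
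\end{equation}
Indeed, the right side solves \eqref{forward} weakly and has the correct
initial value. It is nonnegative by comparison, and its integral is $n$
because the two means differ by $ne^{-\lambda't}$. Uniqueness for the
linear equation \cite[Section 4]{LH} gives \eqref{repr}. In particular,
$f$ is bounded.

It suffices to take any sequence $\beta\to\infty$ and
$t=t_\beta\in[t_1,t_*]$, and to find a subsequence along which
$M'(t)(\eta+\sqrt t)^3/\eta^2$ has a positive finite limit. We use
\[
t_1=o(\eta^2),\qquad w+\eta|w'|+\eta^2|w''|\le Ce^{-|x|/\eta},
\]
and $w(\eta\xi)=\omega(\xi):=e^{-\xi^q}$ for $|\eta\xi|\le\frac12$.

\medskip\noindent\textbf{The case $t/\eta^2\to\theta\in[0,\infty)$.}
After division by $\eta$, the law $\nu_t^0$ converges to that of a
centered Gaussian variable $G$ with variance $4\sigma^2\theta$, while
$\nu_t^{-n}\to\delta_{-n}$. Thus $nf_t(\eta\xi)\to\PP(G>\xi)$ for almost
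every $\xi$. Consequently $Z/\eta$ has a positive limit and $M/\eta$ has
a finite limit $\bar M$. Integrating once by parts in \eqref{Mprime} and
using \eqref{repr}, we get
\[
nZM'=e^{\lambda't}\int a\psi'\,d(\nu_t^0-\nu_t^{-n})
-n\lambda'\int(x-m)\psi'f_t\,dx.
\]
The last integral is $O(\eta)$. Since $\omega'$ is odd,
\[
nZM'\to2\sigma^2\,\E\bigl[\omega(G)+(G-\bar M)\omega'(G)\bigr]
=2\sigma^2\,\E\bigl[\omega(G)+G\omega'(G)\bigr].
\]
This equals $2\sigma^2$ if $\theta=0$. Otherwise it equals
$\E[G^2\omega(G)]/(2\theta)>0$, by Gaussian integration by parts.

\medskip\noindent\textbf{The case $t/\eta^2\to\infty$.}
Put $l=\sqrt t$, $g(\xi)=f_t(l\xi)$ and $h(\xi)=t(\partial_tf)_t(l\xi)$.
By interior regularity on $[t/2,t]$, after passing to a subsequence, $g$
and $h$ converge with all derivatives on a fixed neighborhood of $0$.
The limits are identified below, and in each case $\lim g(0)>0$.

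Let $I_j=\int x^jw\,dx$ for $j=0,2$, so that $I_j/\eta^{j+1}$ has a
positive limit. Taylor expansion and the evenness of $w$ give
\[
Z=I_0\bigl(g(0)+o(1)\bigr),\qquad
M=\frac{I_2}{I_0\,l}\Bigl(\frac{g'(0)}{g(0)}+o(1)\Bigr).
\]
In \eqref{Mprime}, split $\psi$ with an even cutoff at a small fixed
multiple of $l$. The outer part contributes
$O(e^{-cl/\eta})=o(\eta^3/l^3)$. After integration by parts, the inner
part is paired with $t^{-1}h(x/l)$. Expanding $h$ as well, we obtain
\begin{equation}\label{speed}
M'=\frac{I_2}{I_0\,l^3}\bigl((h/g)'(0)+o(1)\bigr).
\end{equation}
It remains to show that $(h/g)'(0)$ has a positive limit.

If $t\to0$, then $ng(\xi)\to\PP(2\sigma N>\xi)$ by \eqref{repr}, where
$N$ is standard normal. Also $h-2\sigma^2g''\to0$ by \eqref{forward}. In
the limit $h(0)=0$ and $h'(0)=2\sigma^2g'''(0)>0$, as required.

If $t\to\bar t>0$, the limit of $(h/g)'(0)$ is
$\bar t^{3/2}\,\partial_t\partial_x\log\bar f_t(0)$ at $t=\bar t$, where
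$\bar f$ is the density for $m\equiv2$ and $\eps=0$. For that process,
\[
2-X_t=2e^{S+\sigma B_t-\gamma t},\qquad \gamma=\lambda+\sigma^2/2,
\]
and $S$ has density proportional to $e^s$ on $[0,s_0]$, where
$s_0=\log(1+n/2)$. With $\theta=\sigma^2t$ we find
\[
\partial_x\log\bar f_t(0)
=\frac12\Bigl(1+\frac{\gamma}{\sigma^2}-\frac{\bar s}{\theta}\Bigr).
\]
Here $\bar s$ is the mean of the probability density $P$ on $[0,s_0]$
proportional to $\exp((1+\gamma/\sigma^2)s-s^2/(2\theta))$. Moreover,
\[
\frac{d}{d\theta}\frac{\bar s}{\theta}
=\frac{\operatorname{Cov}_P(s,s^2)-2\theta\bar s}{2\theta^3}.
\]
We use the usual Stein-kernel bound. Let
$\Gamma(s)=\int_s^{s_0}(u-\bar s)P(u)\,du$. The function
$\theta P-\Gamma$ is positive at both endpoints, and its derivative is a
constant multiple of $P$. Hence $\Gamma<\theta P$, and
\[
\operatorname{Cov}_P(s,s^2)=\int_0^{s_0}2s\,\Gamma(s)\,ds<2\theta\bar s.
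\]
Thus $\partial_t\partial_x\log\bar f_t(0)>0$ for every $t>0$.
\end{proof}

\section{Convergence and trapping}\label{sec:main}

We return to the nonlinear equation and begin with the positive result.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:conv}.}
Write $z=x_*$ and $Q_r=z+[-2r,2r]^d$, with $r\le\frac12$. Jensen's
inequality for $\int e^{\beta(L-L_m)}d\pi_t$ gives
\begin{equation}\label{jensen}
\int(L-L_m)\,d\pi_t\le-\frac1\beta\log\int e^{-\beta(L-L_m)}d\rho_t
\le Cr+\frac1\beta\log\frac1{\rho_t(Q_r)}.
\end{equation}
By Lemma~\ref{lem:moment}, the results of Section~\ref{sec:apriori}
apply in each coordinate, uniformly in $\beta$ and $\eps$.

If $\eps>0$, start from a ball of initial mass at least $\frac12$.
Lemmas~\ref{lem:cross} and \ref{lem:ball}, the strong Markov property
and the conditional independence of the coordinates give
$\rho_t(Q_r)\ge r^Ce^{-C/(\eps t)}$. The choice $r=1/\beta$ proves
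\eqref{rate1}.

Now let $z\in\mathcal H(\rho_0)$. For each $i$, choose $e_i\in\{-1,1\}$
so that $e_i(m_i-z_i)\le0$ during at least half of $[0,t]$. Start from a
point of
\[
O_e=\{x:|x|\le R,\ e_i(x_i-z_i)\ge-r\text{ for all }i\},
\]
where $R$ is so large that all $2^d$ sets $O_e$ have positive mass. If
$|x_i-z_i|\le r$, apply Lemma~\ref{lem:ball} directly. Otherwise first
apply Lemma~\ref{lem:side}, with endpoint $z_i$ and target $z_i+e_ir$.
This gives
\[
\rho_t(Q_r)\ge\min_e\rho_0(O_e)\,\exp\bigl(-Ct^{-1}\log^2(1/r)\bigr).
\]
Letting $\beta\to\infty$ and then $r\to0$ in \eqref{jensen} shows that
$\int(L-L_m)\,d\pi_t\to0$. If the closed orthants have positive mass,
then $R$ and the mass bound can be chosen independently of $r$, and
$r=1/\beta$ gives \eqref{rate2}.

Finally, $L-L_m$ has a positive lower bound outside any neighborhood of
$x_*$. In both cases of the theorem, $\pi_t$ therefore converges weakly
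to $\delta_{x_*}$. Its second moments are bounded, so $m(t)\to x_*$.
\qed

\begin{remark}\label{rem:W2}
Suppose that $\eps_\beta\to0$ and $m(t)\to z$ for every $t>0$. It\^o's
formula and Lemma~\ref{lem:moment} give
$\frac{d}{dt}\E|X_t-z|^2=-(2\lambda-\sigma^2)\E|X_t-z|^2
+O(|m-z|+\eps^2)$. Hence
\[
\lim_{\beta\to\infty}W_2^2(\rho_t,\delta_z)
=e^{-(2\lambda-\sigma^2)t}\,W_2^2(\rho_0,\delta_z).
\]
\end{remark}

We next construct the objectives for the negative results. Since
$\rho_0$ is a product measure, so is $\rho_t$. If we add
$\sum_{i\ge3}|x_i-z_i|$ to an objective in $(x_1,x_2)$, the first two
coordinates still solve the two-dimensional problem; compare \cite{BRV}.
We may thus take $d=2$. A common affine change of the coordinates
preserves \eqref{SDE} and multiplies $\eps$ by a constant. We may thus
also assume that the support of $\mu_0$ has convex hull $[-n,0]$.

Let $W$ be a window, $\Delta\in(0,1]$ and $K=\max\{8,4C_0,n\}$. Define
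\begin{equation}\label{objective}
\begin{gathered}
L=\min\{L_1,L_2,L_3,L_4\},\\
\begin{aligned}
L_1&=K|x_1-4|+W(x_2),&\qquad L_3&=1+|x_1+n|+|x_2+n|,\\
L_2&=K|x_2-4|+W(x_1),& L_4&=-\Delta+K|x_1-6|+K|x_2-6|.
\end{aligned}
\end{gathered}
\end{equation}
This function is globally Lipschitz and satisfies Assumption~\ref{ass}
with $x_*=(6,6)$. The well $L_3$ holds the consensus point initially,
and the wells $L_1,L_2$ then take over.

By symmetry and uniqueness, $m_1=m_2$. We denote their common value by
$m$. Then $\rho_t=\mu_t\otimes\mu_t$, where $\mu_t$ is the law of
\eqref{scalar}. With the notation of Section~\ref{sec:barrier}, set
\[
b(t)=2+\tfrac12M(t).
\]

\begin{proposition}[Position of the consensus point]\label{prop:position}
There is $C_2=C_2(\lambda,\sigma,\mu_0)$ with the following property,
where $t_1=C_2/\beta$. Fix $W$, $\Delta$ and $T$, and let $\beta$ be
sufficiently large. If \eqref{range} holds and
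$p(t_*,3)\le e^{-2\Delta\beta}$, then:
\begin{enumerate}[(i)]
\item $-n-\frac12\le m\le\frac94$ on $[0,t_*]$;
\item for $t\in[t_1,t_*]$, we have $p(t,4)\ge e^{-\beta}$ and
$|m(t)-b(t)|\le2C_0/\beta$;
\item if $t\in[t_1,t_*]$, $\sqrt\beta\le\Lambda\le2\beta$ and
$p(t,3)\le e^{\Lambda/2}p(t,4)$, then $|m(t)-b(t)|\le C_0\Lambda/\beta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z_+,M_+$ be the total mass and the mean of
$e^{-K\beta|x-4|}\mu_t$, and let $Z_0,M_0$ be those of
$e^{-\beta|x+n|}\mu_t$. All asymptotic statements are uniform in
$t\le t_*$. As in \eqref{laplace}, $e^{-o(\beta)}\le Z_0\le1$ and
$M_0\to-n$. Lemma~\ref{lem:ball}, applied with $r=1/\beta$ at the
hitting time of $4$, gives
\begin{equation}\label{Zplus}
\beta^{-C}p(t,4)\le Z_+\le p(t,\tfrac72)+e^{-4\beta}.
\end{equation}
Splitting the integral for $M_+$ at $4+\beta^{-1/2}$ and using the lower
bound, we find $M_+\le4+o(1)$.

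\medskip\noindent\textbf{Decomposition of the weight.}
We have $L_j+L_k\ge4$ for $1\le j<k\le3$. Therefore
\[
\Bigl|e^{-\beta L}-\sum_{j\le3}e^{-\beta L_j}\Bigr|
\le e^{-\beta L_4}+3e^{-2\beta}.
\]
By the product structure, the integral of the right side against
$(1+|x|)\rho_t$ is at most
\[
Ce^{\Delta\beta}\bigl(p(t,4)+e^{-2\beta}\bigr)^2+Ce^{-2\beta}
\le Ce^{-\Delta\beta}\bigl(p(t,4)+e^{-\beta}\bigr).
\]
The first three wells have total weight
\[
\widetilde Z=2Z_+Z+e^{-\beta}Z_0^2
\ge e^{-o(\beta)}\bigl(p(t,4)+e^{-\beta}\bigr).
\]
Put $\theta=2Z_+Z/\widetilde Z$. The region $x<0$ contributes
$O(e^{-4\beta}/\widetilde Z)$ to $\theta M_+$, so
$\theta M_+\ge-o(1)$. In particular $\theta M_+$ is bounded, and
\begin{equation}\label{decomp}
m=\theta\,\frac{M_++M}{2}+(1-\theta)M_0+O(e^{-\Delta\beta/2}).
\end{equation}
Since $|M|\le\frac14+o(1)$, this proves (i).

\medskip\noindent\textbf{The initial layer.}
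In this step Lemma~\ref{lem:side} is used with horizon $1$, so its
constants are independent of $T$. We define $t_1$ at the end of the step
and may assume $t_*\ge t_1$.

Apply Lemma~\ref{lem:side} to the initial mass in $[-n/4,0]$. There is
$C_1$ such that $p(t,\frac72)\ge e^{-C_1/t}$ whenever $t\le1$ and
$m\le-n/2$ on $[0,t]$. Let $\tau=C_1/\beta$. By \eqref{gauss} and the
strong Markov property, there is
$\kappa=\kappa(\lambda,\sigma,\mu_0)\in(0,\frac13]$ such that
\[
p(\tau,\tfrac72)\le e^{-3\kappa\beta}p(\tau,3).
\]
We claim that $p(\tau,\frac72)\ge e^{-(1+\kappa)\beta}$. Otherwise
\eqref{Zplus} gives $\theta=o(1)$ on $[0,\tau]$. Then $m\le-n/2$ there
by \eqref{decomp}, and so $p(\tau,\frac72)\ge e^{-\beta}$, a
contradiction. It follows that $p(\tau,3)\ge e^{-(1-2\kappa)\beta}$.

Now apply Lemma~\ref{lem:side} with endpoint $\frac52$ to pass from $3$
to $4$. If $t_1=C_2/\beta$ with $C_2$ large enough, then
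\[
p(t_1,4)\ge p(\tau,3)\,e^{-C/(t_1-\tau)}\ge e^{-(1-\kappa)\beta}.
\]
For $t\ge t_1$ we conclude that
\begin{equation}\label{dominate}
p(t,4)\ge e^{-\beta},\qquad Z_+\ge e^{-\beta},\qquad
1-\theta\le e^{-\kappa\beta/2}.
\end{equation}

\medskip\noindent\textbf{The mean in the steep well.}
Assume the hypotheses of (iii) and put $k=K\beta$. By
Lemma~\ref{lem:grad}, there is a constant
$A\le Ce^{-\Lambda/2}p(t,4)\le Z_+$ such that $F(h)=f_t(4+h)+A$
satisfies
\[
|(\log F)'|\le C_0\Lambda\le k/2\qquad\text{for }|h|\le\tfrac14.
\]
Thus $F(0)/k\le\int_{-1/4}^{1/4}e^{-k|h|}F\,dh\le2Z_+$. Since
$he^{-k|h|}$ is odd,
\[
\Bigl|\int_{-1/4}^{1/4}he^{-k|h|}f_t(4+h)\,dh\Bigr|
\le C_0\Lambda F(0)\int_\R h^2e^{-k|h|/2}\,dh
\le\frac{64C_0\Lambda}{k^2}Z_+.
\]
The region $|h|>\frac14$ contributes at most $e^{-2\beta}$. Hence
$|M_+-4|\le C_0\Lambda/\beta^2+e^{-\beta}$. Together with \eqref{decomp}
and \eqref{dominate}, this proves (iii). The choice $\Lambda=2\beta$ is
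always allowed by \eqref{dominate}, and gives (ii).
\end{proof}

The proposition keeps $m$ close to $b$ as long as little mass has
crossed. The barrier estimates give the converse implication. We now
close this loop.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:trap}.}
Choose affine coordinates in which $I=[-n,0]$ and $z_1=z_2=6$. After
decreasing $\alpha$, we may assume that $\alpha\le\frac16$ and that
$\eps\le\beta^{-1-\alpha}$ for large $\beta$. Take $W$ as in
Lemma~\ref{lem:clock}, with $q\ge20$ and $2/q<\alpha$. By \eqref{gauss},
we can choose $\Delta\in(0,1]$, depending only on $\lambda,\sigma,n$,
such that \eqref{range} implies
\begin{equation}\label{early}
p(t_1\wedge t_*,1)\le e^{-3\Delta\beta}.
\end{equation}
This fixes the objective \eqref{objective}, independently of the time
horizon.

Fix $T>0$ and put
\[
\eta=\beta^{-1/q},\qquad t_2=\eta^2,\qquad \delta_1=3C_0/\beta,\qquad
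\delta_2=\beta^{-1-\alpha},\qquad Y=X-b.
\]
Let $t_*$ be the largest time in $[0,T]$ such that, at all earlier
times,
\begin{equation}\label{boot}
-n-1\le m\le\tfrac52,\qquad
|m-b|\le\delta_1\text{ on }[t_1,t_2),\qquad
|m-b|\le\delta_2\text{ on }[t_2,T].
\end{equation}
We show that $t_*=T$ for large $\beta$.

\medskip\noindent\textbf{The mass ahead of the barrier.}
We first prove
\begin{equation}\label{small}
p(t_*,3)\le e^{-2\Delta\beta}.
\end{equation}
If $t_*\le t_1$, this follows from \eqref{early}. Otherwise
\eqref{laplace} and \eqref{boot} show that $m\to2$ uniformly on
$[t_1,t_*]$. Lemma~\ref{lem:clock} gives
\[
c/\eta\le b'\le C/\eta\quad\text{on }[t_1,t_2\wedge t_*],\qquad
b'\ge c\eta^2\quad\text{on }[t_1,t_*].
\]
Both $1/(\eta\delta_1)$ and $\eta^2/\delta_2$ grow faster than $\beta$.
Apply Lemma~\ref{lem:barrier}(i) with $\delta=\delta_1$ and $y=0$ before
$t_2$, and with $\delta=y=\delta_2$ after $t_2$. Outside an event of
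probability $e^{-3\beta}$,
\begin{equation}\label{nocross}
Y_s\le-\delta_1\text{ for some }s\in[t_1,t_2\wedge t_*]
\quad\Longrightarrow\quad X<3\text{ on }[s,t_*].
\end{equation}
Since $X_{t_1}<1$ implies $Y_{t_1}\le-\delta_1$, we get
$p(t_*,3)\le e^{-3\Delta\beta}+e^{-3\beta}$. This proves \eqref{small},
so Proposition~\ref{prop:position} applies.

\medskip\noindent\textbf{The mass ahead of the barrier reaches the well.}
Suppose that $t_*\ge t_2$. We claim that
\begin{equation}\label{compare}
p(t_*,3)\le3\exp(\beta^{3/4})\,p(t_2,4).
\end{equation}
Let $\delta=\beta^{-2/3}$ and $J=[t_1,t_2/2]$. We divide the paths into
three classes.

First consider the paths that hit $3$ by time $t_1$.
Lemma~\ref{lem:side} gives
\[
p(t_1,3)\le e^{C/t_2}p(t_2,4)\le\exp(\beta^{3/4})\,p(t_2,4).
\]

Next consider the paths with $Y\ge\delta$ somewhere on $J$, and let $s$
be the first such time. Since $b'\le C/\eta$, we have
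$m\le b(s)+\delta/2$ during a further time $c\eta\delta\le t_2/2$. Either
$X_s\ge4$, or Lemma~\ref{lem:side} applies with endpoint
$b(s)+\delta/2$. In both cases the conditional probability of having hit
$4$ by time $t_2$ is at least
\[
\exp\bigl(-C\beta^{2/3+1/q}\log^2\beta\bigr)\ge\exp(-\beta^{3/4}).
\]
This class therefore also has probability at most
$\exp(\beta^{3/4})\,p(t_2,4)$.

The remaining paths stay below $3$ until $t_2/2$ and satisfy $Y<\delta$
on $J$. By Lemma~\ref{lem:barrier}(ii), outside an event of probability
$\exp(-c\beta^{4/3})$ they reach $Y\le-\delta\le-\delta_1$ during $J$. By
\eqref{nocross}, they contribute at most $e^{-2\beta}\le p(t_2,4)$ to
$p(t_*,3)$. This proves \eqref{compare}.

\medskip\noindent\textbf{Conclusion.}
By \eqref{compare}, Proposition~\ref{prop:position}(iii) applies with
$\Lambda=\beta^{4/5}$ on $[t_2,t_*]$. It gives
\[
|m-b|\le C_0\beta^{-6/5}<\delta_2\qquad\text{on }[t_2,t_*].
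\]
Together with parts (i) and (ii) of the proposition, this shows that all
inequalities in \eqref{boot} are strict up to and including $t_*$. By
continuity, $t_*=T$.

Thus $m(t)\to2$ for every $t\in(0,T]$, and
$\rho_t(B_3(x_*))\le p(T,3)\le e^{-2\Delta\beta}$ for $t\le T$. Since $T$
was arbitrary, the theorem follows on returning to the original
coordinates. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
Sufficiency is part of Theorem~\ref{thm:conv}. For necessity, normalize
$n=\frac18$ and suppose that $\beta\eps_\beta\le N$ along a sequence
$\beta\to\infty$. Take $W$ and $T_0$ from Lemma~\ref{lem:flat}, use the
objective \eqref{objective}, and put $\delta=(3C_0+N)/\beta$. Let $t_*$
be the largest time in $[0,T_0]$ such that \eqref{range} holds on
$[0,t_*)$ and $|m-b|\le\delta$ on $[t_1,t_*)$.

By \eqref{laplace}, $m\ge\frac32$ on $[t_1,t_*)$. If $t_*>2t_1$,
Lemma~\ref{lem:flat} gives $b'\ge\lambda/2$ on $[2t_1,t_*]$. In either
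case, \eqref{gauss} and Lemma~\ref{lem:barrier}(i) yield
\[
p(t_*,3)\le p(2t_1\wedge t_*,1)+Ce^{-c\lambda/\delta}\le e^{-c'\beta},
\]
where $c'>0$ depends only on $\lambda,\sigma,\mu_0,N$. Choose
$\Delta=\min\{1,c'/2\}$. Proposition~\ref{prop:position} then makes both
conditions defining $t_*$ strict, so $t_*=T_0$ for large $\beta$ in the
sequence. Hence $m\le\frac94$ on $[0,T_0]$, whereas the first two
coordinates of $x_*$ equal $6$. \qed

\begin{remark}
Let $d=2$ and $2\lambda>\sigma^2$ in Theorem~\ref{thm:trap}. In the
normalized coordinates, Remark~\ref{rem:W2} gives
$\lim_{t\to\infty}\lim_{\beta\to\infty}W_2(\rho_t,\delta_{(2,2)})=0$.
Moreover $L(2,2)>1+2n\ge\max_{[-n,0]^2}L$. In this order of limits, the
population settles at a point that is worse than every point from which
it started.
\end{remark}

\begin{remark}\label{rem:support}
In Theorem~\ref{thm:trap}, each marginal $\mu_t$ has a density by
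\eqref{repr}, so it charges both sides of the corresponding coordinate
$m(t)$ of the consensus point. Given $t>0$ and $x>m(t)$, choose
$y\in(m(t),x)$ with $\mu_t((y,\infty))>0$. For $s<t$ close to $t$, we
have $\mu_s((y,\infty))>0$ and $m<y$ on $[s,t]$.
Lemmas~\ref{lem:side} and \ref{lem:ball} show that
$x\in\operatorname{supp}\mu_t$. The other side is symmetric, so $\rho_t$
has full support.

For non-product data even full support can fail, in contrast with the
isotropic results \cite{FS,Sun}. Take $d=2$, $\eps=0$ and
$L(x)=\min\{|x|,\,3|x-(2,2)|-1\}$. Let $\rho_0$ be an even smooth density
with compact support in $\{x_1x_2<0\}$, where $L(x)=|x|$. The solution
has $m\equiv0$, and the quadrant containing $x_*=(2,2)$ stays empty for
all $t$ and all $\beta$.
\end{remark}

\end{document}
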